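# Zig-Zag and Gibbs samplers relax at the same rate on sparse, bounded targets with soft walls and sticky floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the relaxation time of the Zig-Zag sampler with boundary conditions, up to constants that do not depend on the dimension, for the following class of targets. They live on a bounded box and have bounded interactions along a graph of bounded degree. The density may jump across hyperplanes $x_j=c$ and $x_j-x_k=c$, and each coordinate may have an atom at its upper endpoint. Neither convexity nor weak dependence is assumed. With a fixed positive refreshment rate in each coordinate, three quantities are comparable: the relaxation time of the Zig-Zag sampler, that of the Gibbs sampler, and the Poincaré constant of the target. If the target also satisfies approximate tensorization of entropy with a bounded constant, the Zig-Zag sampler mixes from a uniform start in time $O(\log^2 d)$. We apply the results to the infection times of an SIR epidemic with notifications, assuming bounded contact degree, a fixed horizon, notification times bounded away from zero and a positive background infection rate. Mixing is fast when transmission is weak. On networks of degree three it can be exponentially slow, and sampling the posterior is NP-hard.

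## 1 Overview

### 1.1 Introduction

Bierkens, Grazzi, Roberts and Schauer (2023) showed how piecewise deterministic Markov processes (PDMPs) can sample measures with discontinuities and atoms. A discontinuity becomes a *soft wall*, which the process crosses with a Metropolis probability. An atom becomes a *sticky floor*, where a coordinate rests for a random time. Their main application is a Zig-Zag sampler for the unobserved infection times of an epidemic. They suggest that its non-reversibility and its local implementation make it scale well with the population size, and they leave its mixing time and complexity open.

The natural benchmark is the Gibbs sampler, which resamples one infection time at a time. When the target is sparse, both processes make order $d$ local updates per unit time in dimension $d$. We therefore ask whether the Zig-Zag sampler can be faster than the Gibbs sampler by a factor growing with $d$, and whether its many walls can make it slower by such a factor.

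We show that neither happens under Assumption 2.1. That assumption asks for a bounded box, bounded degree, bounded interactions, walls and floors of the form found in the epidemic model, and a fixed refreshment rate. Our results are as follows.

- The Zig-Zag sampler and the Gibbs sampler have the same relaxation time up to dimension-free constants, and both are comparable to the Poincaré constant of the target (Theorem 2.3). This holds whether the common value is bounded, polynomial or exponential in $d$.
- Approximate tensorization of entropy, the usual criterion for optimal mixing of the Gibbs sampler, gives polylogarithmic mixing of the Zig-Zag sampler from a uniform start (Theorem 2.4).
- For the epidemic posterior with a positive background infection rate, the comparison holds on every network of bounded degree. Mixing is fast for weak transmission. Unless NP = RP, no algorithm samples the posterior in polynomial time on all such networks (Theorem 3.1).

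The Zig-Zag sampler is due to Bierkens, Fearnhead and Roberts (2019). Invariance in the presence of discontinuities is studied by Chevallier et al. (2024), and sticky coordinates were introduced by Bierkens, Grazzi, van der Meulen and Schauer (2023). Bierkens (2026) surveys scaling results. Rates with explicit dependence on the dimension were obtained by Andrieu et al. (2021), Lu and Wang (2022) and Lu and Luo (2026). These use hypocoercivity and require control of the Hessian of the potential, so they do not apply to discontinuous densities. Eberle and Lörler (2024) bound relaxation times from below by viewing PDMPs as lifts of diffusions, and Eberle et al. (2025) treat a one-dimensional process with sticky boundaries in that way. Monmarché and Wang (2026) found an obstruction to entropy decay for a Gaussian target, which lies outside our class. We know of no earlier dimension-free comparison of a PDMP with the Gibbs sampler for discontinuous targets.

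Our bound on the Gibbs relaxation time by the Poincaré constant complements the bounds of Ascolani, Lavenant and Zanella (2024), which assume log-concavity. It combines two known devices with a preliminary Gibbs sweep that handles the walls. One is the noisy observation behind the proximal sampler (Chen et al., 2022). The other is the use of disagreement percolation (van den Berg and Maes, 1994) to prove Poincaré inequalities, due to Chazottes, Redig and Völlering (2011).

### 1.2 An illustrative example

On $(0,1)^d$ consider the density proportional to $e^{-\Psi}$ with
$$\Psi(x)=\sum_{j\sim k}J_{jk}\,\mathbf 1\{x_j<x_k\},$$
where the graph has bounded degree and the $J_{jk}$ are bounded but not small. The gradient of $\Psi$ vanishes almost everywhere, so all interaction takes place at walls. Near the diagonal $x_1=\dots=x_d$, a cascade of collisions can cross the whole graph in an arbitrarily short time. There is thus no time step over which the coordinates are nearly independent, uniformly in the starting point.

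What helps is the geometry of the walls. All coordinates have the same speed, so while $x_j$ moves in one direction it meets each neighbour at most once, whatever that neighbour does. With probability bounded below, the neighbours of a given coordinate therefore pass through every wall they meet. On that event they shield the rest of the system from the given coordinate. This gives the upper bound on the Zig-Zag relaxation time. For the lower bound we use the fact that one Gibbs sweep, from any starting point, leaves only small clusters of coordinates near walls.

### 1.3 Outline

Section 2.1 defines the sampler and Section 2.2 states the main theorems. Sections 2.3–2.5 prove the three inequalities that make up Theorem 2.3. Section 3 treats the epidemic model, and Section 4 discusses what remains open. The remaining proofs are in the appendices.

## 2 Relaxation of the Zig-Zag sampler with boundaries

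### 2.1 Building blocks

For $j=1,\dots,d$, let the range of $x_j$ be either $(0,\ell_j)$, with $m_j$ the Lebesgue measure, or $(0,\ell_j]$, with $m_j$ the Lebesgue measure plus a unit atom at $\ell_j$. In the second case $j$ is *sticky*, and it is *stuck* when $x_j=\ell_j$. A coordinate that is not stuck is *moving*. The target is
$$\mu(dx)\propto e^{-\Psi(x)}\prod_{j=1}^d m_j(dx_j),$$
and $\gamma$ denotes the refreshment rate.

**Assumption 2.1.** There are an integer $M\ge2$ and a graph on $\{1,\dots,d\}$ of degree at most $M$ with the following properties. Write $N[j]$ for the set consisting of $j$ and its neighbours.

1. *(Scales)* The numbers $\gamma,\ell_1,\dots,\ell_d$ lie in $[1/M,M]$.
2. *(Bounded local interactions)* If $x$ and $x'$ differ only in coordinate $j$, then $\Psi(x)-\Psi(x')$ depends only on the coordinates in $N[j]$, and its absolute value is at most $M$.
3. *(Walls)* There is a set of hyperplanes, called walls, of the form $\{x_j=c\}$ with $0<c<\ell_j$, or $\{x_j-x_k=c\}$ with $j\sim k$. Each coordinate occurs in at most $M$ walls. A wall is *active* when all its coordinates are moving. For each set of stuck coordinates, $\Psi$ is a $C^1$ function of the moving coordinates off the active walls, with $|\partial_j\Psi|\le M$.

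Throughout Section 2 and Appendix A, the letters $C$ and $p$ denote positive constants depending only on $M$. The value of $C$ may change from line to line.

The state $z=(x,v)$ gives each moving coordinate a velocity $v_j\in\{-1,1\}$. Let $\pi$ be the law under which $x\sim\mu$ and these velocities are independent and uniform. The map $F_j$ reverses $v_j$, and does nothing if $j$ is stuck. The map $F$ reverses all velocities. The process $Z_t=(X_t,V_t)$, with semigroup $P_t$, evolves as follows.

- *(Flips)* A moving coordinate travels with velocity $v_j$, which is reversed at rate $(v_j\partial_j\Psi)_++\gamma$.
- *(Ends and floors)* A coordinate is reflected at $0$. At $\ell_j$ it sticks if it is sticky, and is reflected otherwise. A stuck coordinate is released with velocity $-1$ at rate $\frac12\exp\{\Psi(x)-\Psi(x[j:\ell_j-])\}$, where the last term is the limit as $x_j\uparrow\ell_j$.
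- *(Soft walls)* On hitting an active wall, the process crosses with probability $\min(1,e^{-[\Psi]})$, where $[\Psi]$ is the jump of $\Psi$ in the direction of travel. Otherwise it *bounces*: the velocities of the coordinates occurring in the wall are reversed.

These are the rules of Bierkens, Grazzi, Roberts and Schauer (2023) for discontinuities and for an atom at an endpoint, with refreshment carried out coordinate by coordinate.

By Assumption 2.1, all rates are at most $C$ and all crossing probabilities are at least $e^{-M}$. The rates of coordinate $j$, and the crossing probabilities of its walls, depend only on the coordinates in $N[j]$.

We construct the process from independent *noise sources*:

- for each coordinate, a Poisson clock of rate $\gamma$ for its refreshments;
- for each coordinate, a marked Poisson clock of rate $C$, thinned to produce its other flips and its releases;
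- for each wall, a sequence of independent uniform variables. The $n$th hit is a crossing if the $n$th variable is at most the crossing probability.

A *change* of a coordinate is a flip, bounce, sticking or release.

**Proposition 2.2.** *Under Assumption 2.1, the process is defined for all times from $\pi$-almost every $z$, and the following hold.*

1. *From such a $z$, the expected number of changes of any coordinate in any time interval of length one is at most $C$.*
2. *If $Z_0\sim\pi$, then $(Z_s)_{s\le t}$ and $(FZ_{t-s})_{s\le t}$ have the same law, up to their values at jump times. In particular, $\pi$ is invariant.*

*Proof.* See Appendix A.1. ∎

### 2.2 Main results

Write $\operatorname{Var}_j$ and $\operatorname{Ent}_j$ for variance and entropy conditional on all coordinates other than $j$, where $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Under $\pi$, coordinate $j$ means $z_j=(x_j,v_j)$. The Gibbs sampler that updates each coordinate at rate one has Dirichlet form
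$$\mathcal E(f)=\sum_j\mu[\operatorname{Var}_jf].$$
We compare three quantities.

- The *Gibbs relaxation time* $t_{\rm G}\ge1$ is the least constant such that $\operatorname{Var}_\mu f\le t_{\rm G}\,\mathcal E(f)$ for all bounded $f$.
- The *Poincaré constant* $t_{\rm P}$ is the least constant such that $\operatorname{Var}_\mu f\le t_{\rm P}\|\nabla f\|^2$ for all $f\in C^1(\mathbb R^d)$. Here $\|\nabla f\|^2=\mu\big[\sum_{j\text{ moving}}(\partial_jf)^2\big]$.
- The *Zig-Zag relaxation time* is $t_{\rm ZZ}=\inf\{t:\|P_t-\pi\|_{L^2(\pi)\to L^2(\pi)}\le e^{-1}\}$.

**Theorem 2.3** (Equivalence of relaxation times)**.** *Under Assumption 2.1,*
$$t_{\rm ZZ}\le C\,t_{\rm G},\qquad t_{\rm P}\le C\,t_{\rm ZZ},\qquad t_{\rm G}\le C\,t_{\rm P},$$
*where $C$ depends only on $M$.*

**Theorem 2.4** (Mixing in total variation)**.** *Suppose that Assumption 2.1 holds and that, for some $\kappa\ge1$,*
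$$\operatorname{Ent}_\mu f\le\kappa\sum_j\mu[\operatorname{Ent}_jf]\qquad\text{for all bounded }f\ge0.\tag{2.1}$$
*Let $\nu$ be an initial law with $\nu\le e^L\pi$, where $L\ge1$, and let $0<\varepsilon<1$. Then $\|\nu P_t-\pi\|_{\rm TV}\le\varepsilon$ whenever*
$$t\ge C\kappa\log^2(2\kappa dL/\varepsilon).$$

By the *uniform start* we mean independent coordinates with laws proportional to $m_j$, and uniform velocities. The oscillation of $\Psi$ is at most $Md$, so this start has $L=Md$. Theorem 2.4 is proved in Appendix A.2.

### 2.3 Shielding a coordinate

Put $T_0=3M$.

**Lemma 2.5** (Shielding)**.** *For each $i$ there are a set $B_i$ of noise sources and an event $A_i$ determined by them, with $\mathbb P(A_i)\ge p$, such that the law of $Z_{T_0}$ given $A_i$ does not depend on the initial value $z_i$. The sets $B_i$ and $B_j$ are disjoint if the graph distance between $i$ and $j$ exceeds three.*

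*Proof.* Let $B_i$ consist of the clocks of the coordinates in $N[i]$ and the uniform sequences of all walls having a coordinate in $N[i]$. Put $n_0=3M^2+3$. Let $A_i$ be the following event.

- The first $n_0$ variables of each wall in $B_i$ are at most $e^{-M}$.
- No clock in $B_i$ rings during $[0,T_0]$, with one exception. If $i$ is not sticky, its refreshment clock rings exactly once, at a time in $[0,\ell_i]$.

This event has probability at least $p$.

*No wall in $B_i$ causes a bounce on $A_i$.* Until the first such bounce, the path of each $j\in N[i]$ consists of at most $n_0$ straight pieces, possibly followed by rest on its floor. On a straight piece of $j$, both $x_j$ and $x_j-x_k$ are monotone, because $|\dot x_k|\le1$. So each wall of $j$ is hit at most once on that piece. While $j$ is stuck, its walls are inactive. Each wall in $B_i$ is therefore hit at most $n_0$ times, and every hit is a crossing.

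*The other coordinates do not depend on coordinate $i$.* On $A_i$, the neighbours of $i$ move deterministically. Every event that is not governed by $B_i$ involves only coordinates $j\notin N[i]$. Its rate or probability depends only on $N[j]$, which does not contain $i$. Hence the path of the coordinates other than $i$ is a function of their initial values and of the noise outside $B_i$.

*Coordinate $i$ forgets its initial value.* If $i$ is sticky, it is stuck by time $2\ell_i\le T_0$ and stays there. Otherwise, encode $z_i$ by
$$\theta=v_ix_i\in\mathbb R/2\ell_i\mathbb Z.\tag{2.2}$$
Free motion, including reflection at the ends, is rotation at unit speed, and a flip sends $\theta$ to $-\theta$. A single flip at time $s$ gives $\theta_{T_0}=T_0-\theta_0-2s$. Given $A_i$, the time $s$ is uniform on $[0,\ell_i]$. So $\theta_{T_0}$ is uniform on the circle and independent of the other coordinates. ∎

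The next result is a reverse Poincaré inequality (compare Bakry, Gentil and Ledoux, 2014), with the Gibbs Dirichlet form in place of the gradient. Write
$$\Phi(a,b)=a\log(a/b)-a+b,$$
and recall that $\Phi$ is convex and $\Phi(a,b)\ge(\sqrt a-\sqrt b)^2$.

**Proposition 2.6.** *For bounded $g$,*
$$\sum_i\pi[\operatorname{Var}_i(P_{T_0}g)]\le C\big(\operatorname{Var}_\pi g-\operatorname{Var}_\pi P_{T_0}g\big).\tag{2.3}$$
*If also $g\ge0$, then*
$$\sum_i\pi\Big[\operatorname{Var}_i\sqrt{P_{T_0}g}\Big]\le C\big(\operatorname{Ent}_\pi g-\operatorname{Ent}_\pi P_{T_0}g\big).\tag{2.4}$$

*Proof.* Fix the starting point $z$. Put $G=g(Z_{T_0})$, $G_i=\mathbb E_z[G\mid B_i]$ and $c_i=\mathbb E_z[G\mid A_i]$. By Lemma 2.5, $c_i$ does not depend on $z_i$. Jensen's inequality on $A_i$ gives
$$p\,(c_i-P_{T_0}g(z))^2\le\operatorname{Var}_zG_i,\qquad p\,\Phi(c_i,P_{T_0}g(z))\le\operatorname{Ent}_zG_i.$$

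Split the indices into at most $C$ classes, within each of which the sets $B_i$ are disjoint and hence independent. Within a class, orthogonality gives $\sum_i\operatorname{Var}_zG_i\le\operatorname{Var}_zG$. Subadditivity of entropy for product measures gives $\sum_i\operatorname{Ent}_zG_i\le\operatorname{Ent}_zG$. Therefore
$$\sum_i(P_{T_0}g-c_i)^2\le C\operatorname{Var}_zG,\qquad\sum_i\big(\sqrt{P_{T_0}g}-\sqrt{c_i}\big)^2\le C\operatorname{Ent}_zG.$$

Integrate over $z\sim\pi$. By invariance, the right-hand sides become those of (2.3) and (2.4). The left-hand sides dominate those of (2.3) and (2.4), because $c_i$ does not depend on $z_i$. ∎

*Proof that $t_{\rm ZZ}\le Ct_{\rm G}$.* Give the stuck coordinates dummy velocities. Then $\pi$ is the image, coordinate by coordinate, of $\mu\otimes\rho$, with $\rho$ uniform on $\{-1,1\}^d$. We have
$$\operatorname{Var}_\pi g=\operatorname{Var}_\mu(\rho g)+\mu[\operatorname{Var}_\rho g].$$
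Use convexity for the first term and tensorization for the second. This gives
$$\operatorname{Var}_\pi g\le(t_{\rm G}+1)\sum_i\pi[\operatorname{Var}_ig].\tag{2.5}$$
Apply (2.5) to $P_{T_0}g$ and use (2.3):
$$\operatorname{Var}_\pi P_{T_0}g\le\Big(1+\frac1{Ct_{\rm G}}\Big)^{-1}\operatorname{Var}_\pi g.$$
The claim follows by iteration. ∎

### 2.4 From the Zig-Zag sampler to the Poincaré constant

This step is an estimate of the type introduced by Kipnis and Varadhan (1986). We give a proof that makes no use of the domain of the generator.

**Proposition 2.7.** $t_{\rm P}\le2t_{\rm ZZ}/\gamma$.

*Proof.* Let $f\in C^1(\mathbb R^d)$, and put
$$a(z)=\sum_{j\text{ moving}}v_j\partial_jf(x),\qquad w_s=\int_0^sP_ra\,dr,\qquad\mathcal D(w)=\sum_j\pi[(w\circ F_j-w)^2].$$
Start the process from $\pi$. Positions are continuous in time, so
$$G:=f(X_t)-f(X_0)=\int_0^ta(Z_s)\,ds.$$
The $j$th term of $a$ is odd under $F_j$, which preserves $\pi$. Hence $\pi[aw]\le\frac12\|\nabla f\|\,\mathcal D(w)^{1/2}$ for every bounded $w$. By stationarity,
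$$\mathbb EG^2=2\int_0^t\pi[aw_s]\,ds\le\|\nabla f\|\Big(t\int_0^t\mathcal D(w_s)\,ds\Big)^{1/2}.\tag{2.6}$$

Now realize the refreshments of each coordinate as trials at rate $2\gamma$, each followed by a fair coin that decides whether to flip. Consider a trial of coordinate $j$ at time $s$. By the strong Markov property, revealing its coin changes the conditional expectation of $G$ by
$$\pm\tfrac12(w_{t-s}\circ F_j-w_{t-s})(Z_{s-}).$$
These changes are orthogonal martingale increments. Summing their squares over the trials gives
$$\mathbb EG^2\ge\frac\gamma2\int_0^t\mathcal D(w_s)\,ds.$$
Together with (2.6), this yields $\mathbb EG^2\le2t\|\nabla f\|^2/\gamma$.

For $t>t_{\rm ZZ}$ we also have $\mathbb EG^2\ge2(1-e^{-1})\operatorname{Var}_\mu f\ge\operatorname{Var}_\mu f$. The result follows. ∎

### 2.5 From the Poincaré constant to the Gibbs sampler

It remains to prove $t_{\rm G}\le Ct_{\rm P}$. The argument has three steps.

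- The Poincaré inequality bounds the variance of a function by its variance given a slightly noisy observation of $x$.
- Given that observation, the coordinates are nearly independent, except in clusters near the walls. The conditional variance is bounded by local terms, at a cost exponential in the cluster size.
- Applying one Gibbs sweep to the function makes this cost bounded on average.

Let $\varphi(u)\propto(1-u^2)_+^2$ be a probability density. Let $U_1,\dots,U_d$ be independent with density $\varphi$, and independent of $X\sim\mu$. Put $Y=X+\sigma U$. The number $\sigma\in(0,1)$ will be chosen small, depending only on $M$. Until then, constants do not depend on $\sigma$.

**Lemma 2.8** (Noisy observation)**.** *For bounded $u$,*
$$\operatorname{Var}_\mu u\le(2+C\sigma^{-2}t_{\rm P})\,\mathbb E\operatorname{Var}(u(X)\mid Y).$$

*Proof.* Put $\bar u(y)=\mathbb E[u(X)\mid Y=y]$, extended by zero off the support of $Y$, and $\tilde u(x)=\mathbb E\,\bar u(x+\sigma U)$. Then $\tilde u\in C^1(\mathbb R^d)$ and
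$$\partial_j\tilde u(x)=-\sigma^{-1}\,\mathbb E\big[\bar u(x+\sigma U)\,\varphi'(U_j)/\varphi(U_j)\big].$$
The variables $\varphi'(U_j)/\varphi(U_j)$ are independent and centred, with a common finite variance. Bessel's inequality gives
$$\|\nabla\tilde u\|^2\le C\sigma^{-2}\,\mathbb E\operatorname{Var}(\bar u(Y)\mid X).$$
Moreover,
$$\mathbb E\operatorname{Var}(\bar u(Y)\mid X)\le\mathbb E(\bar u(Y)-u(X))^2=\mathbb E\operatorname{Var}(u(X)\mid Y).$$
Now apply the Poincaré inequality to the last term of
$$\operatorname{Var}_\mu u=\mathbb E\operatorname{Var}(u(X)\mid Y)+\mathbb E\operatorname{Var}(\bar u(Y)\mid X)+\operatorname{Var}_\mu\tilde u.\qquad∎$$

Below, sums over $D$ run over connected sets of coordinates. At most $C^n$ such sets of size $n$ contain a given coordinate. The next lemma is the argument of Chazottes, Redig and Völlering (2011), with site-dependent parameters that need not be small.

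**Lemma 2.9** (Disagreement percolation)**.** *Let $\nu$ be a Markov random field on the graph, with a positive density relative to a product measure. Suppose that the conditional law of $x_j$ given all other coordinates dominates $(1-\varepsilon_j)q_j$ almost surely, where $\varepsilon_j\in[0,1]$ and $q_j$ is a fixed probability measure. Let $u$ be bounded, and for each $D$ let $u_D$ be a bounded function that does not depend on $x_D$. Then*
$$\operatorname{Var}_\nu u\le\sum_i\sum_{D\ni i}C^{|D|}\Big(\prod_{j\in D\setminus\{i\}}\varepsilon_j\Big)\,\nu[(u-u_D)^2].$$

*Proof.* Fix $i$. Draw $x_1,\dots,x_{i-1}$ from $\nu$, and then draw two conditionally independent values $x_i,x_i'$. Put
$$\Delta_i=\nu[u\mid x_{<i},x_i]-\nu[u\mid x_{<i},x_i'].$$
The martingale decomposition gives $\operatorname{Var}_\nu u=\frac12\sum_i\mathbb E\Delta_i^2$.

Complete the two partial configurations to $\xi$ and $\xi'$ as follows, counting $i$ as a disagreement. While some unrevealed site $j$ is adjacent to a disagreement, reveal it in both copies, using an optimal coupling of its two conditional laws. Both laws are mixtures of full conditionals, so both dominate $(1-\varepsilon_j)q_j$. The values therefore differ with probability at most $\varepsilon_j$. When no such site remains, the Markov property lets us complete the two copies identically.

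Both $\xi$ and $\xi'$ have law $\nu$. The set $\mathsf D$ of disagreements is connected and contains $i$. Let $\mathbb P'$ and $\mathbb E'$ be conditional on $(x_{<i},x_i,x_i')$. Then
$$\mathbb P'(\mathsf D=D)\le\prod_{j\in D\setminus\{i\}}\varepsilon_j.$$
On $\{\mathsf D=D\}$ we have $u_D(\xi)=u_D(\xi')$, so
$$\Delta_i=\sum_{D\ni i}\mathbb E'\big[\mathbf 1\{\mathsf D=D\}\big((u-u_D)(\xi)-(u-u_D)(\xi')\big)\big].$$
Choose $K$, depending only on $M$, with $\sum_{D\ni i}K^{-|D|}\le1$. Two applications of the Cauchy–Schwarz inequality give
$$\Delta_i^2\le2\sum_{D\ni i}K^{|D|}\,\mathbb P'(\mathsf D=D)\,\mathbb E'\big[(u-u_D)^2(\xi)+(u-u_D)^2(\xi')\big].$$
Insert the bound on $\mathbb P'(\mathsf D=D)$, take expectations and sum over $i$. ∎

Call $j$ *critical for $x$* if $j$ is moving and $x_j$ is within $4\sigma$ of one of the following: the endpoint $\ell_j$, the level $c$ of a wall $\{x_j=c\}$, or $x_k+c$ for a wall $\{x_j-x_k=c\}$.

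**Lemma 2.10.** *The law of $X$ given $Y$ satisfies the hypotheses of Lemma 2.9 with parameters $\varepsilon_j(Y)$ such that, for every set $S$ of coordinates,*
$$\mathbb E\Big[\prod_{j\in S}\varepsilon_j(Y)\Bigm|X=x\Big]\le\omega_S(x):=\prod_{j\in S}\big(\mathbf 1\{j\text{ is critical for }x\}+C\sqrt\sigma\big).$$

*Proof.* Given $Y=y$, the law of $X$ is proportional to
$$e^{-\Psi(x)}\prod_j\varphi\big((y_j-x_j)/\sigma\big)\,m_j(dx_j).$$
It is supported in the cube $y+[-\sigma,\sigma]^d$, and it is a Markov random field by Assumption 2.1(2). Put $r_j=\varphi((y_j-\ell_j)/\sigma)$ if $j$ is sticky, and $r_j=0$ otherwise. There are three cases.

1. Suppose $r_j>\sqrt\sigma$. The ratio of continuous to atomic mass in the conditional law of $x_j$ is at most $e^M\sigma/r_j$. Take $q_j=\delta_{\ell_j}$ and $\varepsilon_j\le C\sqrt\sigma$.
2. Suppose $r_j=0$ and no wall of $j$ meets the cube. Then $j$ is moving, and $\Psi$ varies by at most $2M\sigma$ as $x_j$ varies in the cube. Take $q_j\propto\varphi((y_j-x_j)/\sigma)\,m_j(dx_j)$ and $\varepsilon_j\le C\sigma$.
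3. Otherwise take $\varepsilon_j=1$.

Consider the third case. If $j$ is moving in $X$, then it is critical for $X$. If it is stuck, then $\varphi(U_j)=r_j\le\sqrt\sigma$. In all cases, therefore,
$$\varepsilon_j(Y)\le\mathbf 1\{j\text{ is critical for }X\}+\mathbf 1\{\varphi(U_j)\le\sqrt\sigma\}+C\sqrt\sigma.$$
The events $\{\varphi(U_j)\le\sqrt\sigma\}$ are independent of each other and of $X$, and each has probability at most $2\sqrt\sigma$. ∎

Colour the graph properly with classes $I_1,\dots,I_{M+1}$. Let $E_S$ denote conditional expectation under $\mu$ given the coordinates outside $S$. Define the *sweep*
$$Q=E_{I_1}\cdots E_{I_{M+1}}.$$
Its adjoint $Q^*$ in $L^2(\mu)$ is the sweep in the opposite order.

**Lemma 2.11** (A sweep breaks up critical clusters)**.** *For small $\sigma$ we have $Q^*\omega_S\le\eta^{|S|}$ for every $S$, where $\eta=\eta(\sigma,M)\to0$ as $\sigma\to0$.*

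*Proof.* The kernel $Q^*$ resamples each coordinate exactly once. Call $j$ *unlucky* if its new value is moving and lies within $4\sigma$ of one of the following:

- $\ell_j$, or the level $c$ of a wall $\{x_j=c\}$;
- $\ell_k+c$, for a wall $\{x_j-x_k=c\}$;
- $x_k+c$, for such a wall whose other coordinate $k$ has already been resampled.

The continuous part of each conditional law has density at most $C$. So $j$ is unlucky with probability at most $C\sigma$, given all earlier updates.

If $j$ is critical for the final configuration, then some site of $N[j]$ is unlucky. Indeed, $j$ itself is unlucky unless it is critical through a wall $\{x_j-x_k=c\}$ for which $k$ is resampled later and ends up moving. In that case $k$ is unlucky.

Choose $S'\subset S$ with $|S'|\ge|S|/(M+1)^2$ such that the sets $N[j]$, $j\in S'$, are disjoint. For small $\sigma$, the final configuration satisfies
$$\omega_S\le2^{|S|}\prod_{j\in S'}\Big(C\sqrt\sigma+\sum_{k\in N[j]}\mathbf 1\{k\text{ is unlucky}\}\Big).$$
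Expand the product and condition successively. The expectation is at most $2^{|S|}(C\sqrt\sigma)^{|S|/(M+1)^2}$. ∎

*Proof that $t_{\rm G}\le Ct_{\rm P}$.* Let $f$ be bounded and put $u=Qf$. The coordinates in a colour class are conditionally independent. Telescoping and the Efron–Stein inequality give
$$\mu[(f-u)^2]\le(M+1)\sum_a\mu[(f-E_{I_a}f)^2]\le(M+1)\,\mathcal E(f).\tag{2.7}$$

For a connected set $D$, let $D^+$ be the set of sites within distance $M+1$ of $D$. Put
$$u_D=QE_{D^+}f,\qquad W_D=(f-E_{D^+}f)^2.$$
If a function does not depend on $x_S$, then its image under $E_{I_a}$ does not depend on any $x_j$ with $N[j]\subset S$. Applying this $M+1$ times shows that $u_D$ does not depend on $x_D$. By Jensen's inequality, $(u-u_D)^2\le QW_D$.

The conditional law on $D^+$ has a density between $C^{-|D|}$ and $C^{|D|}$ relative to a product probability measure. The Efron–Stein inequality for that product measure therefore gives
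$$\mu[W_D]\le C^{|D|}\sum_{j\in D^+}\mu[\operatorname{Var}_jf].$$
Lemmas 2.9, 2.10 and 2.11 now yield
$$\begin{aligned}
\mathbb E\operatorname{Var}(u(X)\mid Y)
&\le\sum_i\sum_{D\ni i}C^{|D|}\,\mu\big[\omega_{D\setminus\{i\}}\,QW_D\big]\\
&=\sum_i\sum_{D\ni i}C^{|D|}\,\mu\big[(Q^*\omega_{D\setminus\{i\}})\,W_D\big]\\
&\le\sum_j\mu[\operatorname{Var}_jf]\sum_{D:\,j\in D^+}|D|\,C^{|D|}\eta^{|D|-1}.
\end{aligned}$$
Fix $\sigma$, depending only on $M$, so small that the inner sum is at most $C$. Lemma 2.8 and (2.7) then give
$$\operatorname{Var}_\mu f\le2\mu[(f-u)^2]+2\operatorname{Var}_\mu u\le C(1+t_{\rm P})\,\mathcal E(f).$$
The test function $x_1$ shows that $t_{\rm P}\ge1/C$. Hence $t_{\rm G}\le Ct_{\rm P}$, which completes the proof of Theorem 2.3. ∎

## 3 Application: SIR model with notifications

A population of $d$ individuals is observed up to time $T$. The data are the notification times $\tau_j^\star$ and the removal times $\tau_j^\circ\ge\tau_j^\star$, each set to $\infty$ if it has not occurred before $T$. The unknown $x_j$ is the infection time of $j$, and $x_j=T$ means that $j$ is still susceptible. Put $\ell_j=\min(\tau_j^\star,T)$, and let $j$ be sticky exactly when it has not been notified.

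The infectious pressure on $j$ at time $t<T$ is
$$b_j(t)=\beta_0+\sum_{i\ne j}C_{ij}\big(\mathbf 1\{x_i<t\le\tau_i^\star\}+q\,\mathbf 1\{\tau_i^\star<t\le\tau_i^\circ\}\big).$$
Here $\beta_0$ is a background infection rate, $C_{ij}\ge0$ is the contact rate from $i$ to $j$, and $q\in(0,1)$ reduces infectivity after notification. Two individuals are adjacent in the *contact network* if $C_{ij}+C_{ji}>0$. With exponential notification delays of rate $a$, the posterior is given by
$$e^{-\Psi(x)}=\prod_j\exp\Big(-\int_0^{x_j}b_j(t)\,dt\Big)\prod_{j:\,x_j<\ell_j}b_j(x_j)\,e^{-a(\ell_j-x_j)}.\tag{3.1}$$

Bierkens, Grazzi, Roberts and Schauer (2023) use (3.1) with $\beta_0=0$. We require $\beta_0>0$. Such a background term is part of the model of Jewell et al. (2009), on which theirs is based.

**Theorem 3.1.** *Fix positive numbers $\beta_0,R,T,\tau_0,a,\gamma$, a number $q\in(0,1)$ and an integer $\Delta$. Consider all population sizes $d$, all contact networks of degree at most $\Delta$ with $C_{ij}\le R$, and all data with $\tau_j^\star\ge\tau_0$. The constants $C$ and $c$ below depend only on the fixed parameters.*

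1. *In every case, $C^{-1}t_{\rm G}\le t_{\rm ZZ}\le Ct_{\rm G}$.*
2. *There is $c_\Delta>0$, depending only on $\Delta$, such that the following holds if $R(T+1/\beta_0)\le c_\Delta$. We have $t_{\rm ZZ}\le C$, and from the uniform start the total variation distance to $\pi$ is at most $\varepsilon$ after time $C\log^2(2d/\varepsilon)$.*
3. *There is a choice of the fixed parameters with $\Delta=3$ for which both of the following hold. First, there are instances with arbitrarily large $d$ and $t_{\rm ZZ}\ge e^{cd}$. Second, unless NP = RP, no randomized polynomial-time algorithm samples the set of infected individuals to within total variation distance $1/4$ on all instances.*

*Proof.* See Appendix B. ∎

Part 1 shows that, in this setting, non-reversibility does not change how the relaxation time scales with the population size. Part 3 comes from notified cases that can be explained by either of two undetected carriers. The posterior then concentrates on the smallest sets of carriers, and finding these is a vertex cover problem. Shapiro and Delgado-Eckert (2012) proved hardness of a different problem, the exact computation of forward infection probabilities.

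## 4 Discussion

Several questions lie outside Assumption 2.1.

Firstly, Lemma 2.5 uses the special form of the walls. A coordinate moving in a straight line can meet a curved or general oblique wall arbitrarily often, because its neighbour may cross back and forth. We do not know whether $t_{\rm ZZ}\le Ct_{\rm G}$ still holds for such walls.

Secondly, our constants grow rapidly with $M$. They give no information on hard constraints between coordinates, which arise for hard spheres and in the epidemic model with $\beta_0=0$. Unbounded coordinates, dense interactions and teleportation portals are not treated either.

Thirdly, Proposition 2.7 deteriorates as $\gamma\to0$. Theorem 2.3 therefore leaves room for a speed-up when the refreshment rate decreases with $d$.

Finally, the second logarithm in Theorem 2.4 comes from the truncation used in Appendix A.2. We do not know whether it is necessary.

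## Appendix A. Theoretical results

### A.1 Proof of Proposition 2.2

Stop the process if two events coincide or if it moves within an active wall. We show below that this has probability zero.

**Counting events.** Fix $j$ and a stopping time. With conditional probability at least $p$, no clock of $j$ rings in the next unit of time, and the next $n_0=3M^2+3$ uniform variables of each wall of $j$ are at most $e^{-M}$. As in Lemma 2.5, each wall of $j$ is hit at most once on a straight piece of its path. So on this event $j$ has no flip, bounce or release during that unit of time.

The number of such changes in a unit interval therefore has a geometric tail. Stickings alternate with releases. Crossings and reflections at the ends are bounded in number by a constant times one plus the number of changes. This proves part 1 and rules out explosion.

**Parametrizing paths.** The *type* of a path on $[0,t]$ consists of its initial velocities, its initial set of stuck coordinates and the ordered list of its events, including crossings and reflections. There are countably many types. Fix a type and an interval between consecutive events. Paths of that type are parametrized by:

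- the intercepts $y_j=x_j(s)-v_js$ of the coordinates moving in that interval;
- the times of all flips;
- the times of earlier stickings and of later releases.

Passing to the next interval changes the parameters as follows.

| Event | Change of parameters |
|---|---|
| Flip of $j$ at time $s$ | $y_j\mapsto y_j+2v_js$ |
| Reflection or bounce at $x_j=c$ | $y_j\mapsto2c-y_j$ |
| Bounce at $x_j-x_k=c$ | $(y_j,y_k)\mapsto(y_k+c,\,y_j-c)$ |
| Crossing | none |
| Sticking of $j$ | $y_j$ is replaced by the time $\ell_j-y_j$ |
| Release of $j$ at time $s$ | $s$ is replaced by $y_j=\ell_j+s$ |

Each change is an affine bijection that preserves Lebesgue measure. When $Z_0\sim\pi$, the initial parameters have a density, and hence so do the parameters at every stage. A coincidence of two events, or motion within a wall, imposes a nontrivial affine relation on them. It therefore has probability zero.

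**Time reversal.** Put $\tilde\Psi=\Psi+(\log2)\,\#\{\text{moving coordinates}\}$. Up to normalization, the density of a path is the product of $e^{-\tilde\Psi(X_0)}$, the rates of its flips and releases, the probabilities of its decisions at walls, and the exponential of minus the integrated total rate. By the table, reversal has unit Jacobian. We compare the density of a path with that of its reversal.

The flip rates at the flip times agree. So do the bounce probabilities and the integrated release rates. The remaining factors of the ratio are:

- $e^{\tilde\Psi(X_t)-\tilde\Psi(X_0)}$, from the initial densities;
- $\exp(-\int_0^tV_s\cdot\nabla\Psi(X_s)\,ds)$, from the integrated flip rates;
- $e^{-[\Psi]}$ at each crossing;
- $e^{-[\tilde\Psi]}$ at each release or sticking, where $[\tilde\Psi]$ is the jump of $\tilde\Psi$.

For the last item, note that the release rate equals $e^{-[\tilde\Psi]}$ and that a sticking becomes a release under reversal. The last three items multiply to $e^{\tilde\Psi(X_0)-\tilde\Psi(X_t)}$. The ratio is therefore one, which proves part 2. ∎

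### A.2 Proof of Theorem 2.4

Replacing $\nu$ by $(\nu+\pi)/2$ halves the distance to $\pi$. So we may assume that $g=(d\nu/d\pi)\circ F$ takes values in $[1/2,e^L]$. Put $h_t=P_tg$ and $H(t)=\operatorname{Ent}_\pi h_t$. By Proposition 2.2, $h_t\circ F$ is the density of $\nu P_t$. Thus $H(t)$ is the relative entropy of $\nu P_t$. It is nonincreasing, and $H(0)\le L$.

Let $\bar h_t^i$ be the conditional expectation of $h_t$ given all coordinates other than $i$. The argument for (2.5), applied to entropy, gives
$$H(t)\le2\kappa\sum_i\pi[\Phi(h_t,\bar h_t^i)].\tag{A.1}$$

Define $\psi(a,b)=a\log_+\big(a/(eb)\big)$. This function is convex and homogeneous of degree one, hence subadditive. It increases in $a$, decreases in $b$, and satisfies $\psi\le\Phi$. Treating the cases $a\le2eBb$ and $a>2eBb$ separately gives, for $B\ge e$,
$$\Phi(a,b)\le C(\log B)(\sqrt a-\sqrt b)^2+\psi(a,2Bb).\tag{A.2}$$

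Proposition 2.6 controls the first term. Indeed, $\pi[(\sqrt h-\sqrt{\bar h^i})^2]\le2\pi[\operatorname{Var}_i\sqrt h]$, so for $t\ge T_0$
$$\sum_i\pi\Big[\Big(\sqrt{h_t}-\sqrt{\bar h_t^i}\Big)^2\Big]\le C\big(H(t-T_0)-H(t)\big).\tag{A.3}$$
The second term measures high peaks of the density. We control it through the refreshments.

**Step 1: entropy dissipated by refreshments.** Put $\mathcal I_i(t)=\pi[\Phi(h_t,h_t\circ F_i)]$. We claim that
$$\gamma\int_0^t\sum_i\mathcal I_i(s)\,ds\le H(0)-H(t).\tag{A.4}$$

Realize the refreshments as trials at rate $\gamma/r$, each causing a flip with probability $r$. Start from $\pi$ and consider the martingale $h_{t-s}(Z_s)$. The expectation of $x\log x$ along it increases by $H(0)-H(t)$ in total. Write $h=h_{t-s}$. The coin of a trial of $i$ at time $s$ contributes at least
$$r\,\Phi\big(h\circ F_i,\ r\,h\circ F_i+(1-r)h\big)(Z_{s-})$$
in conditional expectation. Sum over the trials and let $r\to0$, using bounded convergence. Since $F_i$ preserves $\pi$, this gives (A.4).

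**Step 2: peaks.** Fix $i$, a number $0<\delta\le1/M$ and a time $t\ge T_0$. Let $\mathcal N$ be the event that no coordinate in $N[i]$ changes during $[0,2\delta]$. Write $h_t=a_t+y_t$, where
$$a_t(z)=\mathbb E_z[g(Z_t);\mathcal N].$$

Let $R_s$ be the transition kernel over time $s$, conditional on the event $A_i$ of Lemma 2.5 with the exceptional ring omitted. Then $pR_s\le P_s$, and hence $\pi R_s\le\pi/p$. On $\mathcal N$, the process coincides up to time $2\delta$ with this shielded process driven by the same noise outside $B_i$. Using this up to time $s$, together with the Markov property, gives
$$a_t\le R_sh_{t-s},\qquad0\le s\le\delta.$$

Suppose that $i$ is moving in $z$ and that $a_t(z)>0$. The free motion of $i$ then avoids its floor for time $2\delta$. In the coordinate (2.2), let $z^s$ be obtained from $z$ by replacing $\theta$ with $-\theta-2s$. Under $R_s$, coordinate $i$ goes from $z$ to $\theta+s$, and from $z^s$ to $-(\theta+s)$. The other coordinates have the same law in both cases. Therefore
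$$R_s(h_{t-s}\circ F_i)(z)=R_sh_{t-s}(z^s)\le h_t(z^s)/p.$$

As $s$ runs over $[0,\delta]$, the point $-\theta-2s$ covers an arc of length $2\delta$. The conditional density of $\theta$ under $\pi$ is at least $1/C$. Hence
$$\frac1{p\delta}\int_0^\delta h_t(z^s)\,ds\le B\,\bar h_t^i(z),\qquad B:=C/\delta.$$
Convexity and monotonicity of $\psi$ now give
$$\psi(a_t,B\bar h_t^i)\le\frac1\delta\int_0^\delta R_s\big[\Phi(h_{t-s},h_{t-s}\circ F_i)\big]\,ds.$$
This inequality is trivial where $a_t=0$. It also holds where $i$ is stuck: there $a_t\le h_t\le C\bar h_t^i$, so the left-hand side vanishes once the constant in $B$ is large enough.

Since $y_t\le e^L$ and $\bar h_t^i\ge1/2$, we have $\psi(y_t,B\bar h_t^i)\le Ly_t$. Subadditivity of $\psi$ and integration over $\pi$ give
$$\pi[\psi(h_t,2B\bar h_t^i)]\le\frac1{p\delta}\int_0^\delta\mathcal I_i(t-s)\,ds+L\,\pi[y_t].\tag{A.5}$$

By time reversal, $\pi[y_t]$ is the probability that the process started from $\nu$ has a change in $N[i]$ during $[t-2\delta,t]$. Proposition 2.2(1) therefore gives
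$$\int_{T_0}^{T_0+1}\pi[y_t]\,dt\le C\delta.\tag{A.6}$$

**Step 3: iteration.** Put $T_1=T_0+1$. Integrate (A.1) over $[T_0,T_1]$ and use (A.2)–(A.6). This gives
$$H(T_1)\le A\big(H(0)-H(T_1)\big)+C\kappa dL\delta,\qquad A=C\kappa\log(1/\delta).$$
The bounds $1/2\le h_t\le e^L$ persist in time, so we may iterate:
$$H(nT_1)\le\Big(\frac A{1+A}\Big)^nL+C\kappa dL\delta.$$
Take $\delta=\varepsilon^2/(C'\kappa dL)$ with $C'$ large, and take $n\ge C(1+A)\log(2L/\varepsilon)$. Pinsker's inequality completes the proof. ∎

## Appendix B. SIR with notifications: proof of Theorem 3.1

### B.1 Comparison and weak transmission

The factor of (3.1) belonging to $j$ involves only $j$ and its contacts. Its logarithm is bounded, because $\beta_0\le b_j\le\beta_0+\Delta R$. Take as interaction graph the one joining individuals within distance two in the contact network. Take as walls the hyperplanes $\{x_j=x_i\}$, $\{x_j=\tau_i^\star\}$ and $\{x_j=\tau_i^\circ\}$ for contacts $i$ of $j$, omitting levels outside $(0,\ell_j)$.

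Off the active walls, $\Psi$ is locally affine in the moving coordinates, with bounded slopes. So Assumption 2.1 holds with $M$ depending only on the fixed parameters. Part 1 follows from Theorem 2.3.

For part 2 we use the following consequence of Caputo, Menz and Tetali (2015, Theorem 2.1). Consider a positive measure on a finite product space. Let $\alpha_{jk}$ be the largest ratio between the conditional probabilities of a value of $x_k$ under two conditions that differ only at $j$. If
$$\max_j\sum_{k\ne j}(\alpha_{jk}\alpha_{kj}-1)\le\tfrac15,$$
then (2.1) holds with $\kappa=2$.

Apart from functions of single coordinates, $\Psi$ is a sum of $d$ terms, each bounded by $\Delta R(T+1/\beta_0)$. Each coordinate occurs in at most $\Delta+1$ of them. Hence
$$\log\alpha_{jk}\le4\Delta(\Delta+1)R(T+1/\beta_0),$$
and $\alpha_{jk}=1$ unless $j$ and $k$ are within distance two. The criterion therefore holds if $c_\Delta$ is small enough.

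These bounds hold equally when each $m_j$ is replaced by a Riemann sum on a grid, keeping the atom. The density is bounded and continuous almost everywhere. We may thus let the mesh tend to zero for continuous positive $f$, and obtain (2.1) for all bounded $f\ge0$ by approximation.

Linearizing (2.1) gives $t_{\rm G}\le2$. Part 2 now follows from Theorems 2.3 and 2.4.

### B.2 Hard instances

Let $\Gamma$ be a cubic graph with $n$ vertices. Let $\operatorname{vc}(\Gamma)$ be the size of its smallest vertex cover, so that $\operatorname{vc}(\Gamma)\ge n/2$. Take one individual for each vertex and one for each edge, so that $d=5n/2$.

Set $T=2$, $a=\gamma=1$, $q=1/2$ and $\beta_0=\lambda$, where $\lambda\in(0,1)$ is a small rational constant. If the vertex $u$ lies on the edge $e$, put $C_{ue}=1$ and $C_{eu}=\lambda$. All other contact rates are zero, so the network has degree three. Every edge individual is notified at time $1$. No vertex individual is notified, and nobody is removed.

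Let $S=\{u:x_u<2\}$ be the set of infected vertex individuals. Let $\mathcal U(S)$ be the set of edges with no endpoint in $S$, and put
$$\operatorname{cost}(S)=|S|+|\mathcal U(S)|.$$

We have $\lambda\le b_u\le4\lambda$ for vertices and $b_e\le3$ for edges, while $b_e=\lambda$ for $e\in\mathcal U(S)$. The exponential factors in (3.1) have a product between $K^{-n}$ and $1$. Here and below, $K$ is an absolute constant. So the unnormalized mass of a given set $S$ is at most $K^n\lambda^{\operatorname{cost}(S)}$.

Conversely, let $S$ be a smallest vertex cover. Take $x_u\in(0,\frac12)$ for $u\in S$, and $x_e\in(\frac12,1)$ for every edge. Then $b_e(x_e)\ge1$ for every edge, so the total mass is at least $K^{-n}\lambda^{\operatorname{vc}(\Gamma)}$.

Sum over the $2^n$ possible sets $S$. For each $\epsilon>0$ and all sufficiently small $\lambda$, we obtain
$$\mu\big(\operatorname{cost}(S)\ge\operatorname{vc}(\Gamma)+\epsilon n\big)\le(2K^2\lambda^\epsilon)^n\le e^{-n},\tag{B.1}$$
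uniformly in $\Gamma$.

**Hardness.** Adding one endpoint of each edge in $\mathcal U(S)$ turns $S$ into a vertex cover of size at most $\operatorname{cost}(S)$. By (B.1), a sampler with error at most $1/4$ would produce a cover of size at most $(1+2\epsilon)\operatorname{vc}(\Gamma)$ with probability at least $1/2$.

Minimum vertex cover on cubic graphs is APX-complete (Alimonti and Kann, 2000), so approximating it within some fixed factor greater than one is NP-hard. For small $\epsilon$, a polynomial-time sampler would therefore imply NP = RP.

**Exponential relaxation time.** There are arbitrarily large cubic graphs whose nontrivial adjacency eigenvalues are at most $2.9$ in absolute value (Friedman, 2008). Let $\Gamma$ be the bipartite double cover of such a graph, with sides $V_1$ and $V_2$. It has an automorphism exchanging the two sides, and $\operatorname{vc}(\Gamma)=n/2$. By the spectral gap, every set of $n/2$ vertices has at least $c_0n$ boundary edges, for an absolute constant $c_0>0$.

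Put $m=|S\cap V_1|-|S\cap V_2|$, and let $\mathcal W$ be the set of edges with both endpoints in $S$. Counting the endpoints that lie in $S$ gives $3|S|=3n/2-|\mathcal U|+|\mathcal W|$. Hence
$$\operatorname{cost}(S)-\frac n2=\frac{2|\mathcal U|+|\mathcal W|}3.$$

If $m=0$, the set $(V_1\setminus S)\cup(V_2\cap S)$ has $n/2$ vertices, and its edge boundary is $\mathcal U\cup\mathcal W$. Then $\operatorname{cost}(S)\ge n/2+c_0n/3$. Choosing $\epsilon\le c_0/3$ in (B.1) gives $\mu(m=0)\le e^{-n}$.

Let $f=\mathbf 1\{m>0\}$. By symmetry, $\operatorname{Var}_\mu f\ge1/5$ for large $n$. Resampling one coordinate changes $m$ by at most one, so it changes $f$ only if $m=0$ before or after the update. Hence $\mathcal E(f)\le d\,e^{-n}$, and $t_{\rm G}\ge e^n/(5d)$. By part 1, $t_{\rm ZZ}\ge e^{cd}$ for large $d$. ∎
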